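# Fair Classification with Limited Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes optimal fair classifier sometimes decides by lottery. We show that lotteries also have a statistical value, and we determine that value up to a constant factor. Suppose a black-box score must be post-processed so that its bias and error are within $\varepsilon$ of the best deterministic fair classifier, while at most a fraction $r$ of the population receives a random decision. For groups of VC dimension $d$, the optimal sample size is

$$\Theta\Big(\frac{d}{\varepsilon^2\max\{\varepsilon,r\}}\Big).$$

In particular, a deterministic rule costs $\Theta(d/\varepsilon^3)$ examples, whereas a randomized one costs $\Theta(d/\varepsilon^2)$. The lower bound holds even if the Bayes regressor is known and an exactly fair deterministic rule attains the Bayes error. The upper bound follows from a transfer theorem: any labeling of a sample, however overfitted, can be converted into a rule with nearly the same group statistics on the population and almost no additional randomization. The algorithm uses only unlabeled data, runs in polynomial time for disjoint groups, and has a variant that outputs thresholding rules.

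## 1 Introduction

Two applicants with identical records expect the same decision. Group fairness can conflict with this expectation. Alabdulmohsin [1] described the Bayes optimal fair classifier as a group-wise thresholding rule that may randomize at the thresholds, and learned it by replacing each threshold with a ramp of width $\gamma$. His excess risk bound contains the terms $2\gamma+8(2+1/\gamma)N^{-1/3}$, so it diverges as the ramp narrows.

Randomization thus plays two roles there. The optimal rule may need it, and the analysis uses it to obtain generalization. We ask whether the second role is real. If a good deterministic fair rule exists, how much harder is it to learn than a randomized one?

Let $(\mathbf x,\mathbf y)$ take values in $\mathcal X\times\{0,1\}$, where $\mathcal X$ is a standard Borel space. Write $P$ for the law of $\mathbf x$ and $\eta(x)=p(\mathbf y=1\mid \mathbf x=x)$. We are given a sensitive attribute $s:\mathcal X\to\{0,1\}$ and a score $f:\mathcal X\to[-1,1]$ that estimates $2\eta-1$. A *rule* is a measurable map $h:\mathcal X\to[0,1]$, giving the probability of a positive decision. Its misclassification probability is $\operatorname{err}(h)$, and its *lottery mass* is

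$$L(h)=P(0<h(\mathbf x)<1).$$

An *audit* is a finite family of pairwise disjoint measurable groups. Fix a countable collection $\Pi$ of audits. The two criteria of [1] give two measures of bias.

**Definition 1 (Bias).** The violations of conditional statistical parity and of predictive equality, in the terminology of [1], are

$$B_1(h)=\sup_{\pi\in\Pi}\sum_{G\in\pi}P(G)\,|\operatorname{Cov}(h,s\mid G)|,\qquad B_2(h)=\sup_{\pi\in\Pi}\sum_{G\in\pi}|\operatorname{Cov}(h,1_G)|.$$

We write $B$ for either one.

Let $\mathcal G$ consist of all unions of groups taken from a single audit, and let $d\ge1$ be its VC dimension. One partition into $K$ groups, the setting of [1], has $d=K$. A list of $m$ overlapping groups, each forming its own audit, has $d\le\log_2(m+1)$.

**Definition 2 (Competitive Rule).** Fix $\alpha,\beta\in[0,1]$ and let $\mathrm{OPT}=\inf\{\operatorname{err}(h):B(h)\le\alpha,\ L(h)\le\beta\}$. A rule $h$ is *$(\varepsilon,r)$-competitive* if

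$$B(h)\le\alpha+\varepsilon,\qquad L(h)\le\beta+r,\qquad \operatorname{err}(h)\le \mathrm{OPT}+\varepsilon+\mathbb E|2\eta(\mathbf x)-1-f(\mathbf x)|.$$

The infimum ranges over all rules, with no hypothesis class. For $\beta=1$ it is the fair Bayes risk. For $\beta=0$ it is the risk of the best deterministic fair classifier, and the feasible set is generally not convex.

**Example 1.** Among applicants with $s=0$, a fraction $(1+\delta)/2$ is certainly qualified and the rest certainly are not. Applicants with $s=1$ have one of $2m$ profiles, each with $\eta=1/2$. Half of these profiles have frequency $(1+\delta)/(2m)$, and the others have frequency $(1-\delta)/(2m)$.

A lottery achieves statistical parity by accepting every such profile with probability $(1+\delta)/2$. If $\delta\ll1/m$, an accurate and fair deterministic rule must accept exactly $m$ profiles, and these must be mostly the frequent ones. Identifying them takes about $m/\delta^2$ examples.

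Taking $\delta\asymp\varepsilon$ and $m\asymp1/\max\{\varepsilon,r\}$ suggests the rate in the abstract, and Theorem 1 confirms it as a lower bound. Our main result, Theorem 3, is that no distribution and no family of groups is harder. Even the exponent is not obvious. Rounding at random is safe only for atoms lighter than $\varepsilon^2/d$, and uniform convergence over all labelings of the heavier atoms costs $d/\varepsilon^4$ examples.

## 2 Related Work

**Post-Processing:** Thresholding characterizations appear in [3, 4], and Agarwal and Deshpande [5] study how randomization improves the population optimum. The bounds in [1, 2] give the rate $N^{-1/6}$ after tuning $\gamma$. Sharper guarantees for randomized rules appear in [6, 7]. Hou and Zhang [8] obtain minimax rates with deterministic outputs, assuming that decision boundaries carry no mass. We allow arbitrary atoms and compete with the best rule under any budget on randomization.

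**Derandomization:** Without atoms, randomization can be removed while preserving finitely many expectations [9]. Cotter, Gupta and Narasimhan [10] round a given classifier by hashing, with an error that grows with the atoms.

The closest work to ours is that of Noarov and Roth [11], who show that determinism is essentially free for multicalibration and omniprediction. We take two ideas from them: restricting an online learner more tightly at frequent points, and rounding with one seed per gap of a sorted sample. Okoroafor [12] analyzes such rounding for VC classes. In their problems the regressor is a deterministic solution, so a frequent point can be confined to a confidence interval around its label mean. Here the correct decision at an atom depends on the masses of the other atoms, and no such interval is available.

**Impossibility Results:** Determinism has a computational cost in multi-distribution learning [13] and a polynomial statistical cost for calibrated multiaccuracy [14]. To our knowledge, neither its statistical cost under parity constraints nor the tradeoff with lottery mass has been determined before.

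**Online Methods:** Exponential weights over fairness constraints are used in [15]. Running one learner per level of a chain follows [16].

## 3 Preliminaries

Throughout, $C$ and $c$ are positive absolute constants that may change between lines. Algorithms may use random bits in training. The lottery mass refers to the rule they return. All proofs are in the appendices.

We begin with the obstruction. It applies to every family of groups, provided that individuals have further features.

**Theorem 1.** *Let $\mathcal X=\mathcal Z\times\{0,1\}\times\mathbb N$, where $s$ is the second coordinate and the groups depend only on the first. Let $\varepsilon\le2^{-12}$ and $r\in[0,1]$. If $B=B_2$, assume $d\ge2$. There is a finite set of distributions with a common regressor $\eta$ such that:*

1. *Under each of them, a deterministic rule with $B=0$ attains the unconstrained Bayes error $\operatorname{err}^\star$.*
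2. *Suppose that, under each of them, an algorithm returns with probability at least $9/10$ a rule with $B(h)\le\varepsilon$, $L(h)\le r$ and $\operatorname{err}(h)\le\operatorname{err}^\star+2^{-9}$. Then it uses at least $c\,d/(\varepsilon^2\max\{\varepsilon,r\})$ labeled examples.*

For the upper bounds, we add $\mathcal X$ to $\mathcal G$, which raises $d$ by at most one. We also identify $\mathcal X$ with a Borel subset of $\mathbb R$. Write $\nu(\phi)=\int\phi\,d\nu$, and let $hP$ be the measure with density $h$ with respect to $P$. For a signed measure $\nu$, define

$$\|\nu\|=\sup_{G\in\mathcal G,\ \psi\in\Psi}|\nu(\psi1_G)|,\qquad \Psi=\{1,s,f,sf\}.$$

We write $B(h;Q)$ and $L(h;Q)$ when $Q$ replaces $P$. The seminorm controls bias.

**Proposition 1.** *For all rules $h,g$ and probability measures $P,Q$,*

$$|B(h;P)-B(g;Q)|\le4\|hP-gQ\|+4\|P-Q\|.$$

## 4 Fair Classification with Limited Randomization

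The algorithm first solves the problem on a sample. It then makes a small randomized correction that carries the solution over to the population. Finally, it rounds the correction.

Draw three independent unlabeled samples $S_0,S_1,S_2$, each of size $n\ge d$, and set $\gamma=\sqrt{d/n}$. Let $P_0$ and $\hat P$ be the empirical measures of $S_0$ and $S_1$. Let $T$ be the set of distinct points in $S_1$. For $x\in T$, write $n_x$ for its multiplicity, $\hat p_x=n_x/n$ and $p_x=P(\{x\})$.

### 4.1 Fitting the Sample

Choose $b:T\to[0,1]$ to solve

$$\max_b\ \hat P(fb)\quad\text{s.t.}\quad B(b;\hat P)\le\alpha+\varepsilon/8,\quad L(b;\hat P)\le\beta',\tag{1}$$

where $\beta'=\beta+\varepsilon/16$ if $\beta>0$, and $\beta'=0$ otherwise. The rule $b=0$ is feasible. The solution can overfit badly, since it has a free variable for every distinct point.

### 4.2 Correcting by a Ramp of Variable Width

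For a bounded measurable $\phi:\mathcal X\to\mathbb R$, define

$$g_\phi(x)=\begin{cases}\operatorname{clip}_{[0,1]}\Big(b(x)+\dfrac{\phi(x)}{\gamma\,n_x}\Big),&x\in T,\\[2mm] \mathbb I\{\phi(x)>0\},&x\notin T.\end{cases}\tag{2}$$

This is the ramp of [1] with two changes. It starts from $b$, and its width at $x$ is proportional to the number of times $x$ was observed. Put

$$U(g)=\sum_{x\in T}\hat p_x^2\,(g(x)-b(x))^2,\qquad \Delta=\sum_{x\in T}(p_x-\hat p_x)^2.$$

**Proposition 2.** *For every $b$ and $\phi$, with $\phi^+=\max\{\phi,0\}$,*

$$\hat P(\phi b)-P(\phi g_\phi)+\frac{\gamma n}{2}U(g_\phi)\le(\hat P-P)(\phi^+)+\frac{\gamma n}{2}\Delta.$$

*Moreover, $\mathbb E\Delta\le1/n$.*

The right-hand side does not involve $b$. This is why no uniform convergence over labelings is needed.

We choose $\phi$ by exponential weights. Let $J\ge0$ be the least integer with $4^{-J}\le\gamma$. For $0\le j\le J$, let $\mathcal N_j\subseteq\mathcal G$ be a maximal family with pairwise distances $P_0(G\triangle G')>4^{-j}$. Set $\Lambda_0=\{\pm\psi1_G:\psi\in\Psi,\ G\in\mathcal N_0\}$ and, for $j\ge1$,

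$$\Lambda_j=\{\pm\psi(1_G-1_{G'}):\psi\in\Psi,\ G\in\mathcal N_j,\ G'\in\mathcal N_{j-1},\ P_0(G\triangle G')\le5\cdot4^{-j}\}.$$

Let $\lambda_j=\gamma2^j/4$. Make one pass over $S_2=(x_1,\dots,x_n)$. At time $t$, form a probability vector $q_{t,j}$ on each $\Lambda_j$ and compute

$$q_{t,j}(\ell)\propto\exp\Big(\lambda_j\sum_{i<t}z_i(\ell)\Big),\qquad \phi_t=\sum_{j=0}^J\sum_{\ell\in\Lambda_j}q_{t,j}(\ell)\,\ell,$$

$$g_t=g_{\phi_t},\qquad z_t(\ell)=\hat P(\ell b)-\ell(x_t)g_t(x_t).$$

The corrected rule is $g=\frac1n\sum_tg_t$.

**Proposition 3.** *However $b$ is chosen from $S_1$, we have $\mathbb E\|gP-b\hat P\|\le C\gamma$ and $\mathbb E\,U(g)\le C/n$.*

### 4.3 Rounding the Correction

The rule $g$ is close to $b$ at frequent points, but it may randomize everywhere. We now concentrate its randomization on a small set, using a parameter $r_0\in(0,1]$.

Divide $\mathcal X$ into *cells*: the points of $T$, and the gaps between consecutive points of $T$, including the two unbounded gaps. Define $h$ independently on each cell.

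- **(a)** On a gap, draw one uniform $u\in[0,1]$ and set $h=\mathbb I\{g>u\}$.
- **(b)** If $x\in T$ and $b(x)\in\{0,1\}$, let $\theta_x=\max\{r_0,|g(x)-b(x)|\}$. With probability $\theta_x$, set $h(x)=b(x)+(g(x)-b(x))/\theta_x$. Otherwise set $h(x)=b(x)$.
- **(c)** If $x\in T$ and $0<b(x)<1$, let $\theta_x=\min\{1,1/(r_0n_x)\}$. With probability $\theta_x$, fix $h(x)\in\{0,1\}$ by one Bernoulli$(g(x))$ draw. Otherwise set $h(x)=g(x)$.

In each case $h(x)$ lies in $[0,1]$ and has mean $g(x)$.

## 5 Analysis

### 5.1 Sample Complexity

**Theorem 2 (Transfer).** *Let $b:T\to[0,1]$ be chosen from $S_1$ in any way. For every $P$, the rule $h$ of Sections 4.2 and 4.3 satisfies*

$$\mathbb E\|hP-b\hat P\|\le C\sqrt{\frac d{r_0n}},\qquad \mathbb E\big[L(h;P)-L(b;\hat P)\big]^+\le2r_0+\frac2{\sqrt{r_0n}}.$$

If $b$ is deterministic, take $r_0=(d/n)^{1/3}$ and threshold $h$ at $1/2$. The result is a deterministic rule that reproduces all the sample statistics of $b$ with expected error $C(d/n)^{1/3}$.

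Theorem 2 refers to no particular fairness criterion. It preserves every quantity that is Lipschitz in the seminorm, whether convex or not. When $f=2\eta-1$, these include the entries of the confusion tables that define equalized odds.

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $\alpha,\beta,r\in[0,1]$, with $\beta=0$ or $r\ge\varepsilon$. There is an algorithm that uses*

$$N\le\frac{C\,d}{\varepsilon^2\max\{\varepsilon,r\}}$$

*unlabeled examples and, for every distribution and every score, returns an $(\varepsilon,r)$-competitive rule with probability at least $9/10$. If $\beta=0$ and $r<\varepsilon$, the rule is deterministic everywhere.*

Theorem 1 matches this bound at $\alpha=\beta=0$, for all $r\in[0,1]$. A lottery on less than an $\varepsilon$ fraction of the population therefore saves at most a constant factor. Above that level, the required sample size is inversely proportional to the lottery mass.

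### 5.2 Thresholding Rules

One may also insist that a higher score never hurts an applicant relative to others with the same group memberships. Let $\zeta:\mathcal X\to\mathbb R$ be a measurable map that determines $s$ and membership in every group. Call its level sets *strata*. A *thresholding rule* has the form $\mathbb I\{f>t\}+\tau\,\mathbb I\{f=t\}$ on each stratum, with $t$ and $\tau$ depending on the stratum.

**Theorem 4.** *Theorem 3 remains true when both the infimum defining $\mathrm{OPT}$ and the output are restricted to thresholding rules.*

With $m\ge2$ overlapping groups there may be $2^{m+1}$ intersections, counting $s$, each with its own threshold. Still, $O(\log m/\varepsilon^3)$ examples suffice to compete with the best deterministic table of thresholds. The lower bound applies when $\zeta$ separates the points used in its proof. It need not apply when there are few strata.

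### 5.3 Running Time Analysis

In general, (1) is a mixed integer program, which the algorithm solves once. For disjoint groups, the whole algorithm is efficient.

**Proposition 4.** *If $\Pi$ consists of one partition and $\beta=0$, the guarantee of Theorem 3 can be achieved with a number of real operations and comparisons polynomial in $N$.*

## 6 Concluding Remarks

Randomization can save a factor of order $1/\varepsilon$ in the sample size of fair post-processing, even when the optimal rule does not use it. In the minimax sense it saves no more, and the intermediate tradeoff is determined up to constants.

We assumed that the sensitive attribute is available at prediction time and, as in [1], charged the $L_1$ error of the score separately. The optimal rates when the attribute is hidden, or when the score is learned jointly, are not settled here.

## Statement of Broader Impact

These results quantify the data needed to replace a lottery with reproducible decisions. A deterministic rule can still be arbitrary: in Example 1 it separates profiles that are equally qualified. Theorem 4 limits this within strata, but whether a lottery is preferable depends on the application.

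## A Standard Tools

Besides symmetrization and Rademacher contraction [18], we use three facts.

**(F1)** Under any probability measure, a subfamily of $\mathcal G$ whose pairwise symmetric differences have mass above $u\in(0,1]$ has at most $e(d+1)(2e/u)^d$ members [17].

**(F2)** For any points $y_i$, reals $a_i$ and independent uniform signs $\sigma_i$,

$$\mathbb E\sup_{G\in\mathcal G}\Big|\sum_i\sigma_ia_i1_G(y_i)\Big|\le C\Big(d\sum_ia_i^2\Big)^{1/2}.$$

This is Dudley's entropy bound [18], with (F1) applied to the measure that gives $y_i$ weight proportional to $a_i^2$. By symmetrization, $\mathbb E\|h(\hat P-P)\|\le C\gamma$ for every fixed rule $h$. The same bounds hold for symmetric differences of members of $\mathcal G$, which have VC dimension at most $Cd$.

**(F3)** Let $\Lambda$ be finite and $0<\lambda\le1/2$. If $|z_t(\ell)|\le2$ and $q_t(\ell)\propto\exp(\lambda\sum_{i<t}z_i(\ell))$, then

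$$\max_\ell\sum_tz_t(\ell)\le\sum_t\langle q_t,z_t\rangle+\frac{\log|\Lambda|}\lambda+\lambda\sum_t\langle q_t,z_t^2\rangle.$$

If $\xi_t(\ell)$ are martingale differences bounded by $2$ with conditional variances at most $v$, then

$$\mathbb E\max_\ell\frac1n\sum_{t=1}^n\xi_t(\ell)\le\frac{\log|\Lambda|}{n\lambda}+\lambda v.$$

Both follow by bounding the maximum by a log-sum-exp and using $e^u\le1+u+u^2$ for $|u|\le1$.

## B Proof of Theorem 1

**Blocks.** Let $z_1,\dots,z_d\in\mathcal Z$ be shattered by $\mathcal G$.

- For $B_1$, put $K=d$, $A_k=\{z_k\}\times\{0\}\times\mathbb N$ and $A'_k=\{z_k\}\times\{1\}\times\mathbb N$.
- For $B_2$, put $K=\lfloor d/2\rfloor$, $A_k=\{z_{2k-1}\}\times\{0\}\times\mathbb N$ and $A'_k=\{z_{2k}\}\times\{0\}\times\mathbb N$.

Each of these $2K$ blocks has mass $1/(2K)$. A rule with the same mean on all blocks has zero bias. Conversely, with $D_k=\mathbb E[h\mid A'_k]-\mathbb E[h\mid A_k]$,

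$$B(h)\ge\frac1{8K}\sum_k|D_k|.\tag{3}$$

For $B_1$, we have $P(G)\operatorname{Cov}(h,s\mid G)=\sum_{k:z_k\in G}D_k/(4K)$. This is additive in $G$, so its absolute value is at most $B_1(h)$ for every $G\in\mathcal G$. Selecting the positive or the negative $D_k$ gives (3). For $B_2$, the same argument gives $B_2(h)\ge\frac1{4K}\sum_A|\mathbb E[h\mid A]-\mathbb Eh|$, summed over blocks. The triangle inequality then gives (3).

Set $\delta=2^{10}\varepsilon\le1/4$. By (3), if $B(h)\le\varepsilon$, then

$$|D_k|\le\delta/8\quad\text{for all but at most }K/16\text{ indices}.\tag{4}$$

**Testing.** Our distributions are indexed by $\sigma\in\{\pm1\}^M$. Flipping one coordinate exchanges the masses $\omega(1+\delta)$ and $\omega(1-\delta)$ of two points and leaves $\eta$ unchanged. The Kullback–Leibler divergence between such neighbors is $2\omega\delta\log\frac{1+\delta}{1-\delta}\le6\omega\delta^2$.

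For uniform $\sigma$ and any estimator $\hat\sigma\in[-1,1]^M$ based on $N$ examples, Pinsker's inequality gives $\mathbb E[\sigma_i\hat\sigma_i]\le\sqrt{3N\omega\delta^2}$. If $\langle\sigma,\hat\sigma\rangle/M\ge1/2$ with probability at least $9/10$, its expectation exceeds $1/4$. In that case,

$$N\ge1/(48\,\omega\delta^2).\tag{5}$$

**Case 1: $\bar r:=\max\{\varepsilon,r\}\le2^{-12}$.** Let $m=\lfloor2^{-12}/\bar r\rfloor$, so that $\delta\le1/(4m)$.

Block $A_k$ carries a point with $\eta=1$ and conditional mass $(1+\delta)/2$, and a point with $\eta=0$ and conditional mass $(1-\delta)/2$. Block $A'_k$ carries points $x_{k,i,\pm}$ for $i\le m$, with $\eta=1/2$ and conditional masses $(1\pm\delta\sigma_{k,i})/(2m)$.

Accept the points with $\eta=1$ and the heavier point of each pair $x_{k,i,\pm}$. This rule attains the Bayes error and has mean $(1+\delta)/2$ on every block, which proves part 1.

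Suppose $h$ meets the three requirements of part 2. Call $k$ *good* if $h$ is deterministic on the support of $A_k\cup A'_k$, labels both points of $A_k$ correctly, and has $|D_k|\le\delta/8$.

Every support point has mass at least $1/(8Km)$, so the first condition fails for at most a fraction $8mr\le2^{-9}$ of the indices. A wrong deterministic label in $A_k$ adds at least $1/(8K)$ to the error, so the second excludes at most a further fraction $2^{-6}$. With (4), at least $7K/8$ indices are good.

Put $\hat\sigma_{k,i}=h(x_{k,i,+})-h(x_{k,i,-})$ and $c_k=\frac1m\sum_i\sigma_{k,i}\hat\sigma_{k,i}$. If $k$ is good and $h$ accepts $j$ support points of $A'_k$, then

$$D_k=\frac{j-m}{2m}-\frac\delta2(1-c_k).$$

Hence $|j-m|/(2m)\le9\delta/8<1/(2m)$. This forces $j=m$, and then $c_k\ge3/4$. The average of all the $c_k$ is at least $\frac78\cdot\frac34-\frac18>\frac12$. Now (5), with $\omega=1/(4Km)$, gives $N\ge Km/(12\delta^2)\ge c\,d/(\varepsilon^2\bar r)$.

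**Case 2: $r>2^{-12}$.** It suffices to prove $N\ge c\,d/\varepsilon^2$.

Block $A_k$ carries two points of equal mass, with $\eta=1$ and $\eta=0$. Block $A'_k$ carries points $x_{k,1},x_{k,0}$ with $\eta=1,0$ and conditional masses $(1+\delta\sigma_k)/4,\ (1-\delta\sigma_k)/4$. It also carries two points with $\eta=1/2$ and fixed conditional masses $(1\pm\delta)/4$.

Accept the points with $\eta=1$, and in each $A'_k$ the point with $\eta=1/2$ whose conditional mass is $(1-\delta\sigma_k)/4$. This rule attains the Bayes error and has mean $1/2$ on every block.

For any $h$, we have $D_k=t_k+\delta\sigma_ku_k/4$, where $u_k=h(x_{k,1})-h(x_{k,0})$ and $t_k$ is computable from $h$ without knowing $\sigma$. The excess error is at least $\sum_k(1-u_k)/(16K)$. So if $h$ meets the requirements, then $u_k>1/2$ for all but $K/16$ indices. By (4), $\hat\sigma_k=-\operatorname{sign}t_k$ equals $\sigma_k$ for at least $7K/8$ indices. Applying (5) with $\omega=1/(8K)$ finishes the proof. ∎

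## C Proof of Proposition 1

Separating positive and negative terms shows that $\sum_{G\in\pi}|\nu(\psi1_G)|\le2\|\nu\|$ for every signed measure $\nu$, audit $\pi$ and $\psi\in\Psi$.

Let $\nu=hP-gQ$. Let $\rho_G$ and $\rho'_G$ be the means of $s$ on $G$ under $P$ and $Q$, set to zero on null groups. The term of $G$ in $B_1(h;P)$ is the absolute value of $P(hs1_G)-\rho_GP(h1_G)$. This expression differs from its counterpart for $(g,Q)$ by

$$\nu(s1_G)-\rho_G\nu(1_G)+(\rho'_G-\rho_G)Q(g1_G).$$

Also $|\rho'_G-\rho_G|\,Q(G)=|(Q-P)(s1_G)-\rho_G(Q-P)(1_G)|$. Summing over $G\in\pi$ proves the claim for $B_1$.

For $B_2$, the corresponding difference is $\nu(1_G)-P(G)\nu(1)+(Q-P)(1_G)Q(g)$. Its absolute values sum to at most $3\|\nu\|+2\|P-Q\|$. ∎

## D Proof of Proposition 2

Let $e=\phi^+-\phi g_\phi$. Then $0\le e\le|\phi|$, and $e=0$ outside $T$. For $x\in T$, let $w_x=|g_\phi(x)-b(x)|$. The change from $b$ has the sign of $\phi$ and size at most $|\phi(x)|/(\gamma n_x)$, so

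$$\phi(x)\,(g_\phi(x)-b(x))\ge\gamma n_xw_x^2.$$

If clipping changes the value in (2), then $e(x)=0$. Otherwise $|\phi(x)|=\gamma n_xw_x$. In both cases $e(x)\le\gamma n_xw_x$. Therefore

$$\begin{aligned}\hat P(\phi b)-P(\phi g_\phi)-(\hat P-P)(\phi^+)&=(P-\hat P)(e)-\hat P(\phi(g_\phi-b))\\&\le\gamma n\sum_{x\in T}\big(|p_x-\hat p_x|\,\hat p_xw_x-\hat p_x^2w_x^2\big)\\&\le\frac{\gamma n}2\big(\Delta-U(g_\phi)\big).\end{aligned}$$

An atom $x$ of $P$ contributes at most $\operatorname{Var}(\hat p_x)\le p_x/n$ to $\mathbb E\Delta$. Sample points that are not atoms are almost surely distinct, and each contributes $1/n^2$ to $\Delta$. Their expected contribution is the non-atomic mass divided by $n$. Hence $\mathbb E\Delta\le1/n$. ∎

## E Proof of Proposition 3

**The chain.** Let

$$\kappa=\sup_{G,G'\in\mathcal G}\Big(|(P-P_0)(G\triangle G')|+|(P-\hat P)(G\triangle G')|\Big).$$

By (F2), $\mathbb E\kappa\le C\gamma$. For $\ell\in\Lambda_j$, both $P(|\ell|)$ and $\hat P(|\ell|)$ are at most $v_j:=5\cdot4^{-j}+\kappa$. Since $\gamma\le1$ and $\gamma<4^{1-j}$ for $j\le J$, we have $\lambda_j\le1/2$ and $\mathbb Ev_j\le C4^{-j}$. By (F1), $\log|\Lambda_j|\le Cd(j+1)$. Consequently,

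$$R:=\sum_j\mathbb E\Big[\frac{\log|\Lambda_j|}{n\lambda_j}+4\lambda_jv_j\Big]\le C\gamma\sum_j(j+2)2^{-j}\le C\gamma.$$

Put $\nu=b\hat P-gP$ and $M=\sum_j\max_{\ell\in\Lambda_j}\nu(\ell)$. Each maximum is nonnegative because $\Lambda_j=-\Lambda_j$.

By maximality, every $G\in\mathcal G$ is within $P_0$-distance $4^{-j}$ of some $G_j\in\mathcal N_j$. Telescoping along $G_0,\dots,G_J$ writes $\pm\psi1_G$ as a sum of one member of each $\Lambda_j$ and a remainder bounded by $1_{G\triangle G_J}$. Hence

$$\|\nu\|\le M+2(\gamma+\kappa).\tag{6}$$

**The online pass.** Condition on $S_0$ and $S_1$. We have

$$\nu(\ell)=\frac1n\sum_t\big(z_t(\ell)+\xi_t(\ell)\big),\qquad \xi_t(\ell)=\ell(x_t)g_t(x_t)-P(\ell g_t).$$

For $\ell\in\Lambda_j$, the $\xi_t(\ell)$ are martingale differences with conditional variance at most $v_j$. The conditional second moment of $z_t(\ell)$ is at most $4v_j$. Moreover, $\sum_j\langle q_{t,j},z_t\rangle$ has conditional mean $\hat P(\phi_tb)-P(\phi_tg_t)$. Applying both parts of (F3) at every level and taking expectations gives

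$$\mathbb EM\le2R+\frac1n\sum_t\mathbb E\big[\hat P(\phi_tb)-P(\phi_tg_t)\big].\tag{7}$$

**The empirical process.** Every $\phi_t$ lies in the Minkowski sum $\Phi=\sum_j\operatorname{conv}\Lambda_j$, which depends only on $S_0$. Write $S_1=(y_1,\dots,y_n)$. Symmetrization and contraction, conditionally on $S_0$, give

$$\mathbb E\sup_{\phi\in\Phi}(\hat P-P)(\phi^+)\le2\,\mathbb E\sup_{\phi\in\Phi}\frac1n\sum_i\sigma_i\phi(y_i)=2\sum_j\mathbb E\max_{\ell\in\Lambda_j}\frac1n\sum_i\sigma_i\ell(y_i)\le2R.$$

The last step is (F3) with $v=\max_{\ell\in\Lambda_j}P(|\ell|)\le v_j$.

Insert Proposition 2 into (7) to obtain

$$\mathbb EM+\frac{\gamma n}2\cdot\frac1n\sum_t\mathbb E\,U(g_t)\le4R+\frac\gamma2\le C\gamma.\tag{8}$$

Both terms on the left are nonnegative. The first claim follows from (6), and the second from the convexity of $U$. ∎

## F Proof of Theorem 2

**A rounding inequality.** For a cell $A$, let $\nu_A=(h-g)1_AP$ and $W_A=\int_A|h-g|\,dP$. Given the samples, the $\nu_A$ are independent and centered. We claim that

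$$\mathbb E\|(h-g)P\|\le C\Big(d\ \mathbb E\sum_AW_A^2\Big)^{1/2}.\tag{9}$$

By symmetrization, the left side is at most $2\,\mathbb E\|\sum_A\sigma_A\nu_A\|$. Given $h$, draw $y_A$ from $|\nu_A|/W_A$, omitting cells with $W_A=0$. Put $a_A=W_A\operatorname{sign}(h(y_A)-g(y_A))$. Then $\nu_A(\phi)=\mathbb E_y[a_A\phi(y_A)]$. Jensen's inequality moves this expectation outside the supremum. Applying (F2) for each $\psi\in\Psi$, and Jensen's inequality once more, proves (9).

**The variance.** We bound the contribution of each type of cell.

(a) On a gap, $W_A\le P(A)$. The expected sum of $P(A)^2$ over gaps is the probability that two fresh points fall in the same gap. They are then adjacent when sorted together with $S_1$, with ties broken at random. By exchangeability, adjacency has probability $2/(n+2)$.

(b) The rounding variance of $h(x)$ is at most $(g(x)-b(x))^2/r_0$. Since $p_x^2\le2\hat p_x^2+2(p_x-\hat p_x)^2$, these cells contribute at most $2\,\mathbb E[U(g)+\Delta]/r_0\le C/(r_0n)$.

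(c) Let $T'$ be the set of these points. The rounding variance is at most $\theta_x$, and $\theta_x\hat p_x\le1/(r_0n)$. Their contribution is at most

$$\mathbb E\sum_{x\in T'}\theta_xp_x^2\le\frac2{r_0n}+2\,\mathbb E\Delta\le\frac4{r_0n}.\tag{10}$$

Together with (9) and Proposition 3, this proves the first bound.

**The lottery mass.** For $x\in T'$, let $\chi_x$ indicate that step (c) makes a Bernoulli draw at $x$. The rule $h$ is deterministic on the gaps, so

$$L(h;P)-L(b;\hat P)\le\sum_{x\in T\setminus T'}p_x\mathbb I\{0<h(x)<1\}+\sum_{x\in T'}\big((1-\theta_x)p_x-\hat p_x\big)+\sum_{x\in T'}(\theta_x-\chi_x)p_x.$$

Step (b) gives a fractional value with probability at most $r_0$, so the first sum has mean at most $r_0$.

A term of the second sum is negative if $\theta_x=1$. Otherwise it equals

$$(1-\theta_x)(p_x-\hat p_x)-\frac1{r_0n}\le|p_x-\hat p_x|-\frac1{r_0n}\le\frac{r_0n}4(p_x-\hat p_x)^2.$$

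The positive part of the second sum therefore has mean at most $r_0/4$.

The third sum has independent centered terms given the samples. By (10), its mean absolute value is at most $2/\sqrt{r_0n}$. Adding the three bounds completes the proof. ∎

## G Proof of Theorem 3

Let $\bar r=\max\{\varepsilon,r\}$. For a small absolute constant $c_1$, take $r_0=c_1\bar r$ and $n=\lceil d/(c_1^3\varepsilon^2\bar r)\rceil$. Then $\gamma\le\sqrt{d/(r_0n)}\le c_1\varepsilon$.

Fix a rule $h^\star$ with $B(h^\star)\le\alpha$, $L(h^\star)\le\beta$ and $\operatorname{err}(h^\star)\le\mathrm{OPT}+\varepsilon/8$. The four quantities

$$\|\hat P-P\|,\qquad\|h^\star(\hat P-P)\|,\qquad|L(h^\star;\hat P)-L(h^\star;P)|,\qquad\|hP-b\hat P\|$$

have means at most $Cc_1\varepsilon$, by (F2), the binomial variance and Theorem 2. Also $\mathbb E[L(h)-L(b;\hat P)]^+\le4c_1\bar r$. For $c_1$ small enough, Markov's inequality shows that with probability at least $9/10$, all four are at most $\varepsilon/64$ and $L(h)\le L(b;\hat P)+\bar r/16$.

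On this event, Proposition 1 shows that $h^\star$ restricted to $T$ is feasible in (1). When $\beta=0$, we use here that $L(h^\star;\hat P)=0$ almost surely. Thus $\hat P(fb)\ge\hat P(fh^\star)$, and

$$B(h)\le\alpha+\varepsilon/4,\qquad P(fh)\ge P(fh^\star)-\varepsilon/32,\qquad L(h)\le\beta'+\bar r/16.$$

If $r\ge\varepsilon$, return $h$, which has $L(h)\le\beta+r$. Otherwise $\beta=0$ and $L(h)\le\varepsilon/16$, and we replace $h$ by $\mathbb I\{h\ge1/2\}$. This changes $hP$ by at most $\varepsilon/16$ in the seminorm, and hence the bias by at most $\varepsilon/4$.

Finally, $\operatorname{err}(h)=P(\eta)-P((2\eta-1)h)$ and $|h^\star-h|\le1$. Therefore

$$\operatorname{err}(h)-\operatorname{err}(h^\star)\le P(f(h^\star-h))+P(|2\eta-1-f|)\le\varepsilon/8+P(|2\eta-1-f|).\qquad∎$$

## H Proof of Theorem 4

Let $T$ now be the set of strata met by $S_1$, and solve (1) over thresholding rules on these strata. For a stratum $A$, put

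$$\delta_A=\sup_{I\text{ interval}}|(P-\hat P)(A\cap\{f\in I\})|,\qquad\Delta=\sum_{A\in T}\delta_A^2.$$

Symmetrization and Doob's inequality for signs ordered by score give $\mathbb E\delta_A^2\le CP(A)/n$ for each fixed $A$. Almost surely, every sampled stratum of zero mass is met once and has $\delta_A=1/n$. Hence $\mathbb E\Delta\le C/n$.

Suppose that on $A$, a function $e$ with values in $[0,a]$ depends only on $f$, and that its superlevel sets are intervals of scores. Integrating over levels gives

$$|(P-\hat P)(e1_A)|\le a\,\delta_A.\tag{11}$$

**Correction.** Build the chain from $\{1,s\}$ in place of $\Psi$. Add one more level $\{0,f\}$ with rate $\gamma/4$ and $v=1$. On each stratum, $\phi_t$ is then a strictly increasing affine function of $f$.

Outside the sampled strata, keep $g_\phi=\mathbb I\{\phi>0\}$. On $A\in T$, replace (2) by

$$g_\phi=\mathbb I\{\phi>\mu_A\}+\tau_A\mathbb I\{\phi=\mu_A\},\qquad\text{where }\mu_A=\gamma n\,\hat P((g_\phi-b)1_A).$$

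A solution exists because the right side of the last equation is a bounded nonincreasing step function of $\mu_A$, whose jumps are filled by varying $\tau_A\in[0,1]$. Take $\tau_A=0$ if the level contains no sample point.

Put $u_A=|\mu_A|/(\gamma n)$ and $U(g_\phi)=\sum_Au_A^2$. Since $(\phi-\mu_A)(g_\phi-b)\ge0$ on $A$, we have $\hat P(\phi(g_\phi-b)1_A)\ge\gamma nu_A^2$. The function $e=\phi^+-\phi g_\phi$ satisfies (11) with $a=|\mu_A|$, so $(P-\hat P)(e1_A)\le\gamma nu_A\delta_A$.

The calculation in Appendix D now gives the inequality of Proposition 2, and Appendix E gives (8). Thus $g=\frac1n\sum_tg_t$ matches the statistics of $b$ for $\psi\in\{1,s\}$ with expected error $C\gamma$. We also get

$$\mathbb E[\hat P(fb)-P(fg)]^+\le C\gamma,\qquad\frac1n\sum_t\mathbb E\,U(g_t)\le C/n.$$

**Rounding.** The cells are the sampled strata and the gaps between their $\zeta$-values. Independently on each cell, choose $t$ uniformly and use $g_t$. This gives a thresholding rule $g'$ with mean $g$ that is deterministic on the gaps.

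On $A\in T$, the difference $g_t-b$ has constant sign, and its absolute value satisfies (11) with $a=1$. Hence

$$m_{A,t}:=\int_A|g_t-b|\,dP\le u_{A,t}+\delta_A,\qquad\mathbb E\,\frac1n\sum_t\sum_Am_{A,t}^2\le C/n.$$

The second moment of $\int_A|g'-g|\,dP$ over the choice of $t$ is at most $\frac4n\sum_tm_{A,t}^2$. The gaps are bounded as before, so (9) gives $\mathbb E\|(g'-g)P\|\le C\gamma$.

In each sampled stratum $A$, the rule $g'$ is fractional on at most one score level. Treat that level as a single point $x$ and apply step (b) or (c) to $g'$, with $1/0=\infty$. The result $h$ is still a thresholding rule. We have $|p_x-\hat p_x|\le\delta_A$ and $p_x|g'(x)-b(x)|\le m_{A,t}$ for the chosen $t$. The calculations in Appendix F therefore give

$$\mathbb E\|(h-g')P\|\le C\sqrt{\frac d{r_0n}},\qquad\mathbb E[L(h)-L(b;\hat P)]^+\le Cr_0+\frac C{\sqrt{r_0n}}.$$

Appendix G uses only the statistics for $\psi\in\{1,s\}$, a lower bound on $P(fh)$, and the bound on lottery mass. Its final thresholding preserves the form of the rule. It therefore applies with a smaller $c_1$. ∎

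## I Proof of Proposition 4

For each group and each value of $s$, a knapsack recursion finds the largest total score for every possible number of accepted sample points. The items are the distinct points, with integer sizes $n_x\le n$.

A group's contribution to $B_1(b;\hat P)$ depends only on its two acceptance counts. Round each contribution down to a multiple of $\varepsilon/(8K)$ and combine the groups by a second knapsack recursion. For $B_2$, also enumerate the total acceptance count and track it in the recursion. The resulting $b$ has objective value at least that of (1) and bias at most $\alpha+\varepsilon/4$. The bounds in Appendix G leave room for this extra $\varepsilon/8$.

In Section 4.2, replace the chain by one level indexed by all triples $(\pm,\psi,G)$, with rate $\gamma/4$. It has $8\cdot2^K$ members and gives $M=\|\nu\|$, so Appendix E applies with $v=1$. For a fixed sign and $\psi$, the gain $z_t(\pm\psi1_G)$ is additive over the groups in $G$. The exponential weights therefore factor over groups, and each $\phi_t$ can be computed in polynomial time. Rounding requires only sorting and $O(n)$ random draws. ∎
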